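# THE PRICE OF SIMULTANEOUS LEARNING: TIGHT ROUND COMPLEXITY UNDER BOUNDED COUPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simultaneous policy updates promise to train a large population in few rounds. Recent work bounds the error of such updates by per-agent coupling coefficients, which suggests that bounded coupling might make learning independent of the population size. We show that it does not, and we determine the true cost. Consider $N$ agents with $M\le N$ actions each and bounded coupling, and allow polynomially many exact reward queries per round. At inverse polylogarithmic accuracy, $\tilde\Theta(\sqrt{NM})$ rounds are necessary and sufficient to reach a policy whose joint return the average agent cannot improve. Reaching a policy that no agent can improve takes $\tilde\Theta(N)$ rounds, so for this target updating one agent at a time is already optimal. The lower bounds hold for every learner, including centralized and randomized ones. They persist at constant accuracy $\epsilon$, with a loss in the exponent that vanishes with $\epsilon$. The upper bounds hold in general-sum Markov games, with monotonic improvement of the joint return. The same rates give the parallel round complexity of approximate Nash equilibrium in potential games with bounded payoffs.

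## 1 INTRODUCTION

Large multi-agent systems are trained in rounds. Each round collects a large batch of experience in parallel and then updates the policies. Sequential schemes move one agent at a time and improve monotonically (Kuba et al., 2021). Independent schemes move all agents together, and their classical guarantees require trust regions of order $1/N$ (Sun et al., 2022; Su & Lu, 2024).

The CARPO paper (Anonymous, 2027) replaces the agent count in these guarantees by a coupling coefficient $\mathcal C_i(s)$, which measures the total effect of agent $i$ on the advantages of the others. Under a spatial decay assumption, it bounds the independent-to-joint objective gap with an $\mathcal O(1)$ coefficient on each agent's update. This raises a question that the bound does not answer: *if each agent has bounded total influence, how many rounds does learning take?*

We answer this question up to logarithmic factors.

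| Target | Rounds | Attained by |
|---|---|---|
| The average agent can gain at most $\epsilon$ | $\tilde\Theta(\sqrt{NM})$ | Simultaneous updates |
| Every agent can gain at most $\epsilon$ | $\tilde\Theta(N)$ | One update per round |

Table 1: **Round complexity under bounded coupling**, for $2\le M\le N$ and $\epsilon=1/\log^2N$.

We make three contributions.

1. We prove lower bounds for arbitrary learners with polynomial batches. In the hard games, $\mathcal C_i\le1/2$ under every policy, and the population-free bound on the objective gap holds for every update. Such a bound therefore does not imply population-free learning.

2. We match the lower bounds with monotone updates in general-sum Markov games. In the worst case, a round in which all $N$ agents move is worth $\tilde\Theta(\sqrt{N/M})$ single-agent updates.

3. We transfer the results to potential games. In particular, polynomial parallelism cannot accelerate best-response dynamics for approximate Nash equilibrium by more than logarithmic factors at this accuracy.

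## 2 PRELIMINARIES

### 2.1 GENERAL-SUM MARKOV GAMES

There are $N$ agents with $M$ actions each, a finite state space, rewards $|r_i|\le1$, a discount $\gamma<1$, and an initial distribution $\rho_0$. Policies $\boldsymbol\pi=(\pi^1,\dots,\pi^N)$ are stationary product policies. We write $J=\sum_iJ_i$ for the joint return. Likewise, $Q_{\boldsymbol\pi}$ and $V_{\boldsymbol\pi}$ are the sums of the agents' action-value and value functions. With $d_{\boldsymbol\pi}$ the discounted state distribution, the performance difference lemma (Kakade & Langford, 2002) states that

$$J(\boldsymbol\pi')-J(\boldsymbol\pi)=\frac1{1-\gamma}\,\mathbb E_{s\sim d_{\boldsymbol\pi'},\,\boldsymbol a\sim\boldsymbol\pi'}\big[Q_{\boldsymbol\pi}(s,\boldsymbol a)-V_{\boldsymbol\pi}(s)\big].\tag{1}$$

A *one-shot game* has one state and $\gamma=0$. In that case $Q_{\boldsymbol\pi}$ is the total reward $W(\boldsymbol a)=\sum_ir_i(\boldsymbol a)$.

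### 2.2 LEARNING OBJECTIVES

**The Improvement Gaps.** Following Anonymous (2027), we take the joint return as the objective. Define

$$\mathrm{Gap}_i(\boldsymbol\pi)=\max_{\hat\pi^i}J(\hat\pi^i,\boldsymbol\pi^{-i})-J(\boldsymbol\pi).$$

Let $\mathrm{Gap}_{\rm avg}$ and $\mathrm{Gap}_{\max}$ be the average and the maximum over agents.

**Round Complexity.** Fix an exponent $q\ge3$. In each round, a learner facing an unknown one-shot game submits up to $N^q$ joint actions and observes all their rewards exactly. It may be centralized, randomized, and computationally unbounded. It succeeds if it outputs a product policy with gap at most $\epsilon$, with probability at least $2/3$. A batch can estimate the values and marginal advantages of polynomially many policies to inverse polynomial accuracy. The model therefore covers every critic-based method that tolerates such errors, with any number of optimization epochs per batch.

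**Conventions.** In asymptotic statements, $2\le M\le N$ and $(\log N)^{-q}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small absolute constant. We take $N$ sufficiently large in terms of $q$. Tildes hide powers of $\log N$ that may depend on $q$.

## 3 ROUND COMPLEXITY UNDER BOUNDED COUPLING

**Definition 3.1** (Bounded Coupling)**.** A game has *bounded coupling* if $|Q_{\boldsymbol\pi}(s,\boldsymbol a)-Q_{\boldsymbol\pi}(s,\boldsymbol a')|\le1$ for all $\boldsymbol\pi$ and $s$ whenever $\boldsymbol a$ and $\boldsymbol a'$ differ in one agent's action. Let $R_{\rm avg}$ and $R_{\max}$ be the least numbers of rounds in which a learner succeeds, for the respective gap, on every one-shot game with bounded coupling.

### 3.1 Monotonic Improvement without Sparsity

Define the marginal joint advantage by

$$\bar A_i(s,b)=\mathbb E_{\boldsymbol a_{-i}\sim\boldsymbol\pi^{-i}}Q_{\boldsymbol\pi}(s,b,\boldsymbol a_{-i})-V_{\boldsymbol\pi}(s).$$

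This is agent $i$'s own marginal advantage plus its marginal effects on the others. The latter are the quantities predicted by CARPO's vector critic.

Suppose each round supplies estimates $\hat A_i$ with uniform error at most $\zeta$. Let $b_i(s)$ maximize $\hat A_i(s,\cdot)$, with maximum $\hat g_i(s)$. Starting from uniform policies, every agent with $\hat g_i(s)\ge4\zeta$ performs the update

$$\pi^i(\cdot|s)\leftarrow(1-\alpha)\pi^i(\cdot|s)+\alpha\big[(1-\zeta)\delta_{b_i(s)}+\zeta\,\mathrm{Unif}\big],\qquad\alpha=\frac{\zeta^{3/2}}{2\sqrt{NM}}.\tag{2}$$

**Theorem 3.1** (Upper Bounds)**.** *Consider a Markov game with bounded coupling and $K=\sup_{\boldsymbol\pi}\|d_{\boldsymbol\pi}/\rho_0\|_\infty<\infty$. For $\epsilon\in(0,1]$, set $\zeta=(1-\gamma)\epsilon/(6K)$. Update (2) never decreases $J$, and it reaches $\mathrm{Gap}_{\rm avg}\le\epsilon$ within*

$$1+\frac{4\sqrt{NM}}{(1-\gamma)\zeta^{5/2}}$$

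*rounds. A greedy update of one agent per round reaches $\mathrm{Gap}_{\max}\le\epsilon$ within $1+2N/((1-\gamma)\zeta)$ rounds. In particular, $R_{\rm avg}=\tilde{\mathcal O}(\sqrt{NM})$ and $R_{\max}=\tilde{\mathcal O}(N)$.*

*Proof Sketch.* KL divergences add across agents, so update (2) moves the entire joint policy by at most $\zeta/2$ in total variation. The agents' predicted gains then add up. The argument combines conservative policy iteration (Kakade & Langford, 2002) with the use of Pinsker's inequality in Cen et al. (2022). Appendix A gives the proof. □

### 3.2 Matching Lower Bounds

Our main result is that no learner can substantially improve these rates.

**Theorem 3.2** (Lower Bounds)**.** *There is an absolute constant $C$ such that*

$$R_{\rm avg}=\tilde\Omega\big((NM)^{1/2-C\sqrt\epsilon}\big),\qquad R_{\max}=\tilde\Omega\big(N^{1-C\epsilon}\big).$$

*Both bounds hold for games in which changing one action changes each agent's reward by at most $1/N$. If $M\ge(\log N)^{q+4}$, the first bound holds for symmetric games, with $\epsilon$ in place of $\sqrt\epsilon$.*

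*Proof Sketch.* We encode a long sequence of random keys in the reward. A round reveals at most one new key. Every policy with a small gap must be correlated with a key near the end of the sequence. Section 4 explains the construction, and Appendices B–D give the proof. □

**Corollary 3.3** (Tight Rates)**.** *If $(\log N)^{-q}\le\epsilon\le(\log N)^{-2}$, then $R_{\rm avg}=\tilde\Theta(\sqrt{NM})$ and $R_{\max}=\tilde\Theta(N)$.*

*Proof.* In this range, $(NM)^{C\sqrt\epsilon}$ and $N^{C\epsilon}$ are bounded. □

**Corollary 3.4** (Potential Games)**.** *The bounds on $R_{\rm avg}$ and $R_{\max}$ also hold for exact potential games with payoffs in $[0,1]$, when each gap is measured in the agent's own payoff. In the range of Corollary 3.3, finding a possibly mixed $\epsilon$-Nash equilibrium takes $\tilde\Theta(N)$ rounds, even with two actions.*

*Proof.* A unilateral deviation changes the potential by at most $1$. The updates of Theorem 3.1 use only these changes, which the payoffs reveal. For the lower bounds, take $W$ from Theorem 3.2, fix a joint action $\boldsymbol a^\circ$, and give agent $i$ the payoff $\frac12[1+W(\boldsymbol a)-W(a_i^\circ,\boldsymbol a_{-i})]$. The potential is $W/2$, all gaps are halved, and a payoff query costs $N+1$ parallel queries to $W$. □

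**Remark (Objective Gap Bounds Do Not Determine Learning Speed).** In the hard games, each marginalized advantage has range at most $1/N$ in another agent's action. The coefficient of Anonymous (2027) sums $N-1$ expected standard deviations of such quantities, so $\mathcal C_i\le1/2$. Replacing opponents' policies one at a time also bounds their independent-to-joint objective gap:

$$\Delta\mathcal L\le\sum_j\sum_{i\ne j}\frac{D_{\rm TV}(\pi^i_{\rm new},\pi^i_{\rm old})}N\le\frac12\sum_i\sqrt{\chi_i^2}.$$

These are the two conclusions of their Lemma B.1, with constant $1/2$. A population-free learning guarantee must therefore use more than these conclusions.

## 4 MECHANISM OF THE LOWER BOUND

This section describes the three ideas behind the proof.

**A Long Chain with Bounded Influence.** Standard chain constructions give each stage its own direction, so the Lipschitz constant grows with the chain's length. We arrange the keys in a binary tree and reuse the same coordinates across subtrees. Presenting a key replaces its subtree by a constant and frees the subtree's coordinates. Each level doubles the number of keys but multiplies the reward range by only $2+10\eta$, where $\eta$ is a small parameter.

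**Keys That Survive Randomization.** A learner could try to flatten the reward by concentrating its randomness on the current key. We take a key to be a hidden set of actions whose net counts should exceed a threshold. Large noise crosses that threshold about half the time, which is enough to present the key. Noise can hide the key only by affecting most actions. Since the total variance is at most $N$, thresholds near $\sqrt{N/M}$ suffice. A reward range of order $N$ then holds about $\sqrt{NM}$ keys.

**Sharing Agents across Scales.** With two actions, assigning separate agents to each level would dilute the average gap. Appendix D instead spreads every level over the whole population and decodes it by robust regression.

## 5 RELATED WORK

**Scaling of Independent Learning.** For potential games with potential range $\Phi_{\max}$, Cen et al. (2022) reach an $\epsilon$-Nash equilibrium in $\tilde{\mathcal O}(\min\{\sqrt N,\Phi_{\max}\}\Phi_{\max}/\epsilon^4)$ iterations. Alatur et al. (2024) obtain a $\sqrt N$ factor in Markov potential games, with additional dependence on the size of the potential. In our setting each agent can contribute a constant, so $\Phi_{\max}$ can be of order $N$. The linear bound for sequential best responses is the classical potential argument (Monderer & Shapley, 1996). Corollary 3.4 shows that it is optimal in $N$.

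**Lower Bounds in Potential Games.** Babichenko & Rubinstein (2020) prove exponential query lower bounds for exact equilibria, and encode real variables by teams of binary players. At the accuracies studied here, polynomially many queries suffice, and the question is how many must be sequential. Anagnostides et al. (2026) prove lower bounds for particular dynamics. Brânzei & Li (2022) study rounds for exact local search on fixed-dimensional grids. We know of no earlier polynomial lower bound on rounds, at constant accuracy, for arbitrary learners with polynomial batches in potential games.

**Parallel and Nonsmooth Optimization.** Revealing one hidden object per round is the standard method for parallel lower bounds (Nemirovski, 1994; Balkanski & Singer, 2018). Carmon et al. (2020) developed gated chains for stationary points, and Zhou et al. (2025) made them robust to batches using random subsets. Kornowski (2026) gives a tight chain for nonsmooth stationarity, in a regime where the accuracy shrinks with the chain's length. Our chains must have polynomial length at fixed accuracy. The doubling recursion is in the spirit of Klee & Minty (1972). Our decoder uses joint estimation of location and scale (Huber, 1981) and error correction over the reals (Candès & Tao, 2005).

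## 6 CONCLUSION AND LIMITATION

Under bounded coupling, simultaneous learning saves a factor of about $\sqrt{N/M}$ over one-agent updates when the target concerns the average agent. It saves only logarithmic factors when the target concerns every agent. No adaptive trust region or critic in our query model changes these worst-case rates.

**Limitation** The hard games have dense interactions, so they do not rule out faster learning under spatial decay. We do not determine the optimal dependence on $\epsilon$, or whether the exponent loss at constant $\epsilon$ is necessary. The constants are large, and the results are asymptotic.

## APPENDIX TABLE OF CONTENTS

- **Appendix A:** Proof of Theorem 3.1
- **Appendix B:** The Switch Tree and Its Embedding in Games
- **Appendix C:** Proof of Theorem 3.2: Many Actions and the Maximum Gap
- **Appendix D:** Proof of Theorem 3.2: The Average Gap with Few Actions

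## A PROOF OF THEOREM 3.1

*Proof.* **Step 1: Improvement at Each State.** Fix a state and let $\beta_i$ be the bracketed distribution in (2). Every action probability stays at least $\zeta/M$. Hence

$$\mathrm{KL}(\pi^i_{\rm new}\|\pi^i)\le\chi^2(\pi^i_{\rm new}\|\pi^i)\le2\alpha^2M/\zeta.$$

By Pinsker's inequality, any product of old and new policies is within $\alpha\sqrt{NM/\zeta}=\zeta/2$ of the old product in total variation.

Replace the policies one at a time. An updating agent contributes $\alpha$ times the expectation, under such a product, of

$$\sum_b(\beta_i(b)-\pi^i(b|s))\,Q_{\boldsymbol\pi}(s,b,\boldsymbol a_{-i})\in[-1,1].$$

Under the old product, this expectation is $\mathbb E_{b\sim\beta_i}\bar A_i(s,b)\ge\hat g_i(s)-2\zeta$, because $\bar A_i(s,\cdot)$ has range at most $1$. Changing the product costs at most $\zeta$. Therefore

$$\mathbb E_{\boldsymbol a\sim\boldsymbol\pi_{\rm new}}Q_{\boldsymbol\pi}(s,\boldsymbol a)-V_{\boldsymbol\pi}(s)\ge\alpha\sum_i(\hat g_i(s)-4\zeta)_+\ge0.$$

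Equation (1) now gives monotonicity.

**Step 2: Counting Rounds.** Put $\bar g_i=\mathbb E_{\rho_0}\hat g_i(s)$. Since $\max_b\bar A_i(s,b)\ge0$, equation (1) gives $\mathrm{Gap}_i\le K(\bar g_i+\zeta)/(1-\gamma)$. Stop when the average of the $\bar g_i$ is at most $5\zeta$. At that point $\mathrm{Gap}_{\rm avg}\le\epsilon$.

Until then, Step 1 and $d_{\boldsymbol\pi_{\rm new}}\ge(1-\gamma)\rho_0$ show that $J$ rises by at least $\alpha N\zeta$ per round. Its range is at most $2N/(1-\gamma)$, which gives the first bound.

For the second bound, stop when $\max_i\bar g_i\le5\zeta$. Otherwise, let a maximizing agent switch to $b_i(s)$ wherever $\hat g_i(s)\ge4\zeta$. This raises $J$ by at least $\zeta$.

**Step 3: Estimation in One-Shot Games.** Sample $\mathcal O(\zeta^{-2}\log N)$ joint actions from the current policy and query all their unilateral deviations. This takes at most $N^3$ queries. By Hoeffding's inequality, all estimates in all rounds are accurate with probability at least $2/3$. □

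## B THE SWITCH TREE AND ITS EMBEDDING IN GAMES

The lower bounds use a parameter $\eta\in[\epsilon,0.1]$, a scale $H_0>0$, and a depth $k\ge1$. Set

$$L=\lceil2\log_2N\rceil,\quad\ell=\lceil L^2/\eta\rceil,\quad\lambda=2+10\eta,\quad H_j=\lambda^jH_0,\quad T=2^{k+1}-1.$$

All our choices satisfy $T\le N$ and $2k+1\le L$. Since $\log_2\lambda\le1+8\eta$,

$$T\ge(\lambda^k)^{1-8\eta}.\tag{3}$$

### B.1 The Switch Tree

Number the nodes of a complete binary tree of height $k$ from $1$ to $T$ in post-order. Two nodes belong to the same *block* if they have the same height and are both left children or both right children. The root forms its own block, so there are $2k+1$ blocks. Throughout, $j$ denotes the height of the node or block under discussion.

Each node has a score $x_v\in[-1,1]$. Let $\theta(x)$ be $0$ for $x\le0.2$, the angle $\pi$ for $x\ge0.3$, and linear in between. Put $c_\pm(x)=\max\{\pm\cos\theta(x),0\}$. Let $\omega$ be one of

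$$\omega_1(x)=(x-0.1)_+,\qquad\omega_2(x)=1-\cos\theta(x).$$

Define a *terminal* for every node, and a *switch* for every node other than the root:

$$E_v=\eta H_j(1+x_v),$$

$$\mathrm{Sw}_v(P,P')=H_j+c_+(x_v)(P-H_j)+c_-(x_v)P'+\eta H_j\omega(x_v).$$

For a leaf, set $G_v=E_v$. For a node with left child $v'$ and right child $v''$, set

$$G_v=\mathrm{Sw}_{v'}\big(G_{v'},\ \mathrm{Sw}_{v''}(G_{v''},E_v)\big).$$

Finally, let $G=G_T$.

The expression $G$ is itself a binary tree, whose terminals are $E_1,\dots,E_T$ from left to right. The first argument of $\mathrm{Sw}_v$ ends with $E_v$, and its second argument begins with $E_{v+1}$.

The *weight* $w$ of a switch or terminal is a product over the switches strictly enclosing it. The factor is $c_+$ for a first argument and $c_-$ for a second argument. Set $w(\mathrm{Sw}_T)=0$. Call $v$ *active* if $\mathrm{Sw}_v$ or $E_v$ has positive weight, and define

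$$b_v(x)=w(\mathrm{Sw}_v)\sin\theta(x_v)+w(E_v).$$

**Lemma B.1** (Properties of the Switch Tree)**.**

(a) $0\le G_v\le H_j$.

(b) *If $x_v\le0.1$ for all $v\ge t$, then setting $x_{t+1},\dots,x_T$ to zero does not change $G$.*

(c) *Each block has at most one active node, and $1\le\sum_vb_v^2\le2$.*

(d) *Except at finitely many values of $x_v$, we have $0\le\partial_vG\le100H_j$, and $\partial_vG=0$ for inactive $v$. Moreover,*

$$\partial_vG\ge\eta H_j\big[w(\mathrm{Sw}_v)\omega'(x_v)+w(E_v)\big].$$

*For $\omega=\omega_2$, we also have $\eta H_jb_v\le\partial_vG\le100H_jb_v$.*

*Proof.* (a) The claim holds for leaves. If $0\le P\le H_j$ and $P'\ge0$, a switch takes values in $[0,(1+2\eta)H_j+P']$. Induction and $\lambda\le3$ give

$$0\le G_v\le2(1+2\eta)H_{j-1}+2\eta H_j\le H_j.$$

In particular, the second argument of a switch of height $j$ is at most $3H_j$.

(b) Each switch with $v\ge t$ returns its first argument. Each terminal $E_v$ with $v>t$ is discarded by $\mathrm{Sw}_{v-1}$.

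(c) Since $c_+c_-=0$, all items of positive weight lie on one branch of the expression. A branch enters at most one $G_v$ of each height, and meets only the switches of the children of these nodes. Its switches therefore lie in distinct blocks. Its terminal belongs to the root or to one of these switches.

Applying $c_+^2+c_-^2+\sin^2\theta=1$ at every switch gives

$$\sum_v\big[w(\mathrm{Sw}_v)^2\sin^2\theta(x_v)+w(E_v)^2\big]=1.$$

The bounds on $\sum_vb_v^2$ follow.

(d) Differentiation gives

$$\partial_vG=w(\mathrm{Sw}_v)\big[10\pi\sin\theta(x_v)\,Z_v+\eta H_j\omega'(x_v)\big]+\eta H_jw(E_v).$$

Here $Z_v\in[0,3H_j]$ equals $H_j-P$ or $P'$, according to the sign of $\cos\theta(x_v)$. All claims follow, using $\omega_1'\le1$, $\omega_2'=10\pi\sin\theta$, and $31\pi+0.1<100$. □

### B.2 From Functions to Games

Each agent's actions will be a set $\mathcal A_i$ of signed coordinate vectors $\pm e_g\in\mathbb R^d$. Unused agents have only the zero vector. Duplicating actions brings every action set to size $M$ without affecting the gaps.

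Let $F:\mathbb R^d\to\mathbb R$ be $\Lambda$-Lipschitz in the $\ell_1$ norm. Put $u=\sum_ia_i$ and $U=u+\xi$, where $\xi$ is independent and uniform on $[-\rho,\rho]^d$. Define

$$W(\boldsymbol a)=\frac{\mathbb E_\xi F(U)}{2\Lambda},\qquad r_i(\boldsymbol a)=\frac{W(\boldsymbol a)-W(\boldsymbol a^\circ)}N,\tag{4}$$

where $\boldsymbol a^\circ$ is a fixed joint action. One agent changes $W$ by at most $1$. Thus $|r_i|\le1$, the game has bounded coupling, and one agent changes each reward by at most $1/N$. The total reward is $W$ up to a constant, and one extra query to $W$ simulates all reward queries.

**Lemma B.2** (Gaps and Gradients)**.** *For a product policy, let $D=\mathbb E\nabla F(U)$. Then*

$$2\Lambda\,\mathrm{Gap}_i\ge\max_{b\in\mathcal A_i}\langle b,D\rangle-\mathbb E\langle a_i,\nabla F(U)\rangle-2\Lambda/\rho.$$

*Proof.* Write $\tilde F(u)=\mathbb E_\xi F(u+\xi)$. Shifting $\xi$ by $h$ changes its law by at most $\|h\|_1/(2\rho)$ in total variation. Hence $\|\nabla\tilde F(u+h)-\nabla\tilde F(u)\|_\infty\le\Lambda\|h\|_1/\rho$. For $h=b-a_i$, the first-order Taylor remainder is at most $2\Lambda/\rho$. Take expectations. □

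### B.3 One Key per Round

Each node will carry an independent random key that determines its score. Let $W^{[t]}$ be the function obtained by setting all scores $x_v$ with $v>t$ to zero. It depends only on keys $1,\dots,t$. Call a probability *negligible* if it is uniformly smaller than every inverse power of $N$.

**Lemma B.3** (Round Lower Bound)**.** *Suppose that the following conditions hold.*

*(H1) For every fixed $\boldsymbol a$ and $t$, conditionally on keys $1,\dots,t-1$, the event $W(\boldsymbol a)\ne W^{[t]}(\boldsymbol a)$ has negligible probability.*

*(H2) For every fixed product policy, conditionally on keys $1,\dots,T-2$, the event that its gap is at most $\epsilon$ has negligible probability.*

*Then a successful learner needs more than $T-2$ rounds.*

*Proof.* Fix the learner's randomness and simulate $T-2$ rounds, answering round $t$ from $W^{[t]}$. The queries of round $t$ depend only on keys $1,\dots,t-1$. By (H1) and a union bound, the simulation agrees with the real interaction except with negligible probability. Its output depends only on keys $1,\dots,T-2$, so (H2) applies. Averaging over the learner's randomness, some choice of keys makes its success probability smaller than $2/3$. □

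## C PROOF OF THEOREM 3.2: MANY ACTIONS AND THE MAXIMUM GAP

### C.1 Construction

Use $\omega=\omega_1$ and set

$$\eta=2\cdot10^5\epsilon,\qquad\Lambda=500/\eta,\qquad\rho=1000\Lambda.$$

Give each block $B$ its own $m\ge20\ell$ coordinates. The key of a node $v$ is a uniformly random $\ell$-subset $S_v$ of its block's coordinates. For a threshold $h_0\ge50\rho$, put $h_j=\lambda^jh_0$ and $H_0=4\ell h_0/\eta$. With $\varphi_j(y)=\min\{1,y_+/h_j\}$, define

$$x_v(u)=\frac1\ell\sum_{g\in S_v}\varphi_j(u_g)-\frac1m\sum_{g\in B}\varphi_j(u_g),$$

$$\Gamma(u)=G(x(u)),\qquad F(u)=\Gamma(u)-\|u\|_1.$$

If $v$ is the active node of $B$ and $g\in B$, then almost everywhere

$$\partial_g\Gamma=\frac{\partial_vG}{h_j}\Big(\frac{\mathbf 1\{g\in S_v\}}\ell-\frac1m\Big)\mathbf 1\{0<u_g<h_j\}.\tag{5}$$

The derivative is zero if $B$ has no active node. The exceptional values in Lemma B.1(d) cause no difficulty, because each score in $B$ is strictly monotone in $u_g$ on $(0,h_j)$ and constant on either side.

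Equation (5) gives $|\partial_g\Gamma|\le400/\eta$. Thus $F$ is $\Lambda$-Lipschitz in $\ell_1$, and (4) defines a game.

### C.2 Every Stationary Policy Presents the Last Switch's Key

The coordinates of $U$ need not be independent. The following lemma controls their dependence.

**Lemma C.1** (Variance across Actions)**.** *Under any product policy, bounded variables $X_g=\psi_g(U_g)$ satisfy $\mathrm{Var}(\sum_gX_g)\le3\sum_g\mathrm{Var}(X_g)$.*

*Proof.* Form the Doob martingales by revealing $a_1,\dots,a_N$ and then the coordinates of $\xi$. It suffices to prove the inequality for the conditional variances of each increment. A coordinate of $\xi$ affects only one $X_g$.

When $a_i$ is revealed, the increment of $X_g$ has the form $Y_g-\mathbb EY_g$, where $Y_g$ vanishes unless $a_i=\pm e_g$. These events are disjoint. If their probabilities are $p_g$, Cauchy–Schwarz gives $\mathrm{Var}(Y_g)\ge(1-p_g)\mathbb EY_g^2$. Summing over the indices with $p_g\le1/2$,

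$$\mathrm{Var}\Big(\sum Y_g\Big)\le\sum\mathbb EY_g^2\le2\sum\mathrm{Var}(Y_g).$$

At most one index remains. Add it using $\mathrm{Var}(Y+Y')\le3\mathrm{Var}(Y)+\frac32\mathrm{Var}(Y')$. □

**Lemma C.2** (No Early Stationary Policy)**.** *Fix the keys and a product policy. Let $\sigma_g^2=\mathrm{Var}(U_g)$ and $\bar x_v=\mathbb Ex_v(U)$. Suppose that every block satisfies*

$$\frac1m\sum_{g\in B}\sigma_g\le\frac{h_j}{50}.\tag{6}$$

*If $\|D\|_\infty\le0.01$, then $\bar x_{T-1}>0.15$.*

*Proof.* **Step 1: A Typical Branch.** Follow the branch of $G$ that takes the first argument of $\mathrm{Sw}_v$ when $\bar x_v\le0.15$, and the second argument otherwise. Let $\mathcal E$ be the event that $|x_v(U)-\bar x_v|<0.05$ for all nodes on this branch.

The squared coefficients in the definition of $x_v$ sum to at most $1/\ell$. Lemma C.1 therefore gives $\mathrm{Var}(x_v(U))\le1/\ell$. By Chebyshev's inequality,

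$$\Pr(\mathcal E^c)\le400L/\ell\le0.01/\Lambda.$$

We prove the following claim by induction along the branch: if $v$ is a switch with $\bar x_v>0.15$, or is the node of the final terminal, then $\bar x_v\ge0.35$.

By induction, every earlier switch has mean score at most $0.15$ or at least $0.35$. On $\mathcal E$, its score is correspondingly below $0.2$ or above $0.3$. The switch or terminal under consideration thus has weight $1$ on $\mathcal E$. If it is a switch, its score also exceeds $0.1$. Lemma B.1 shows that on $\mathcal E$, the node $v$ is the only active node of its block $B$, and $\partial_vG\ge\eta H_j$.

**Step 2: Key Coordinates Are Often Large.** For every coordinate,

$$D_g=1-2\Pr(U_g>0)+\mathbb E\,\partial_g\Gamma(U).$$

If $g\in S_v$, then (5) gives $\partial_g\Gamma\ge2\cdot\mathbf 1\{0<U_g<h_j\}$ on $\mathcal E$. Off $\mathcal E$, this inequality fails by at most $\Lambda$. Hence

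$$0.01\ge D_g\ge1-2\Pr(U_g\ge h_j)-0.01.$$

It follows that $\mathbb E\varphi_j(U_g)\ge0.49$.

**Step 3: Other Coordinates Are Usually Small.** If $g\in B\setminus S_v$, then $\partial_g\Gamma\le0$ on $\mathcal E$. The inequality $D_g\ge-0.01$ gives $\Pr(U_g\le0)\ge0.49$. Chebyshev's inequality then implies $\mathbb EU_g\le1.5\sigma_g$, and so $\mathbb E(U_g)_+\le2.5\sigma_g$. By (6),

$$\frac1m\sum_{g\in B}\mathbb E\varphi_j(U_g)\le\frac\ell m+0.05\le0.1.$$

Together with Step 2, this gives $\bar x_v\ge0.39$ and completes the induction.

**Step 4: The Branch Ends at the Root.** Let $E_t$ be the final terminal, so that $\bar x_t\ge0.35$. If $t<T$, the branch took the first argument of $\mathrm{Sw}_t$, which requires $\bar x_t\le0.15$. Thus $t=T$. The branch took the second argument of $\mathrm{Sw}_{T-1}$, as required. □

### C.3 Hiding the Keys

For fixed $u$, the score $x_v(u)$ is a sample mean minus a population mean. Hoeffding's inequality for sampling without replacement gives

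$$\Pr(x_v(u)>0.05)\le e^{-\ell/200}.$$

Adding $\xi$ changes each score by at most $2\rho/h_0\le0.04$. A union bound over $v\ge t$ and Lemma B.1(b) prove (H1).

For a fixed policy, apply the same inequality to the numbers $\mathbb E\varphi_j(U_g)$. It gives $\bar x_{T-1}\le0.05$ except with negligible probability over key $T-1$. Whenever (6) holds, Lemma C.2 then yields

$$\|D\|_\infty>0.01.\tag{7}$$

It remains to choose the action sets, verify (6), and turn (7) into a gap. We use two observations. First, symmetry of $\xi$ gives $\mathbb E[-u_g\,\mathrm{sign}(U_g)]\le0$. Second, $\partial_g\Gamma(U)\ne0$ implies $|u_g|\le2h_j$.

### C.4 The Average Gap in Symmetric Games

Assume $M\ge(\log N)^{q+4}$. Give every agent all signed coordinate vectors, and set

$$m=\lfloor M/(2L)\rfloor\ge20\ell,\qquad h_0=50\big(\sqrt{N/m}+\rho\big).$$

Take the largest $k$ with $H_k\le N/10^6$. The game is symmetric and uses at most $M$ actions. Since $\sum_g\mathrm{Var}(u_g)\le N$, condition (6) holds for every product policy.

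By (5), $\sum_{g\in B}|\partial_g\Gamma|\le200H_j/h_j$. The two observations give

$$\mathbb E\langle u,\nabla F(U)\rangle\le\sum_B400H_j\le1600H_k.$$

Averaging Lemma B.2 over the agents and using (7),

$$2\Lambda\,\mathrm{Gap}_{\rm avg}\ge0.01-0.0016-0.002>0.005=2\Lambda\epsilon.$$

This proves (H2). Since $M\le N$, we have $H_0=\tilde{\mathcal O}(\sqrt{N/M})$ and hence $\lambda^k=\tilde\Omega(\sqrt{NM})$. Lemma B.3 and (3) give

$$R_{\rm avg}=\tilde\Omega\big((NM)^{1/2-4\eta}\big).\qquad\square$$

### C.5 The Maximum Gap with Two Actions

Set $m=20\ell$ and $h_0=10^7\Lambda$. Assign to each coordinate $g$ of height $j$ a separate team of $n_j=\lceil1000\Lambda h_j\rceil$ agents with actions $\pm e_g$. Take the largest $k$ for which at most $N$ agents are used. Then $\lambda^k=\tilde\Omega(N)$. Condition (6) holds because

$$\sigma_g^2\le n_j+\rho^2\le(h_j/50)^2.$$

By (7), some coordinate has $|D_g|>0.01$. The two observations give $\mathbb E[u_g\partial_gF(U)]\le2h_j\Lambda$. Averaging Lemma B.2 over that coordinate's team,

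$$2\Lambda\,\mathrm{Gap}_{\max}\ge0.01-0.002-0.002>2\Lambda\epsilon.$$

This proves (H2). Lemma B.3 and (3) give $R_{\max}=\tilde\Omega(N^{1-8\eta})$ for every $M\ge2$. □

## D PROOF OF THEOREM 3.2: THE AVERAGE GAP WITH FEW ACTIONS

The remaining case is $M<(\log N)^{q+4}$. It suffices to prove $R_{\rm avg}=\tilde\Omega(N^{1/2-C\sqrt\epsilon})$ with two actions.

*Proof.* **Step 1: A Redundant Encoding.** Use $\omega=\omega_2$ and set

$$\nu=10^{-5},\qquad c=\nu/4000,\qquad\eta=10\sqrt\epsilon/c.$$

Take an $m\times L\ell$ sign matrix $\Psi$ whose uniformly random row has four-wise independent unbiased entries. One can achieve $m\le(2L\ell)^4$ by evaluating all polynomials of degree at most three over a binary field and keeping one bit of each value. Set

$$n=\lfloor N/m\rfloor,\qquad\rho=\sqrt n,\qquad\sigma=L/\sqrt n,\qquad H_0=L^3\sigma/\eta.$$

Take the largest $k$ with $H_k\le\eta^2/L$, so that $\lambda^k=\tilde\Omega(\sqrt N)$. Keep the first $(2k+1)\ell$ columns of $\Psi$.

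In this appendix, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_2$ on $\mathbb R^m$ use averages over coordinates. The domain of $\Psi$ carries the ordinary Euclidean norm $\|\cdot\|$. The coordinates of $\Psi z$ have second moment $\|z\|^2$ and fourth moment at most $3\|z\|^4$. The Paley–Zygmund inequality gives

$$|(\Psi z)_g|\ge\|z\|/2\quad\text{for at least a }3/16\text{ fraction of the }g.\tag{8}$$

**Step 2: The Latent Function.** Give each block $B$ a variable $z_B$ in the ball of radius $H_j$ in $\mathbb R^\ell$. Let $\mathcal Z$ be the product of these balls. The key $\kappa_v$ is uniform on $\{\pm\ell^{-1/2}\}^\ell$, and its score is $x_v(z)=\kappa_v^\top z_B/H_j$.

Let $f_0(z)=G(x(z))$. For $1\le j\le k+1$, define $f_j$ by replacing every $G_v$ of height $j-1$ with zero. Lemma B.1(a) gives $|f_j-f_0|\le H_{j-1}$, since the weights of the replaced expressions sum to at most $1$. The proofs of part (b) and of the upper bounds in (c) and (d) apply unchanged to these shortened expressions. In particular, every $f_j$ is $100\sqrt2$-Lipschitz.

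Put $\tau_j=H_j/2000$ and $f(z,\tau_j)=f_j(z)$. Interpolate linearly in $\tau$, and extend constantly below $\tau_0$ and above $\tau_{k+1}$. Since $|f_{j+1}-f_j|\le2H_j$, the function $f$ is $4000$-Lipschitz in each argument. For $\tau\in[\tau_j,\tau_{j+1}]$, it involves only nodes of height at least $j-1$. Consequently,

$$f(\cdot,\tau)\text{ involves only nodes whose scale satisfies }H_j\ge200\tau.\tag{9}$$

**Step 3: Robust Decoding.** For $y\in\mathbb R^m$, write $\Delta=y-\Psi z$ and define

$$F_0(y)=\max_{z\in\mathcal Z,\ \tau\ge\sigma}\Big\{cf(z,\tau)+0.99\tau-\frac1m\sum_g\sqrt{\tau^2+\Delta_g^2}\Big\}.$$

The maximum is attained, because the objective tends to $-\infty$ as $\tau\to\infty$. At a maximizer, put

$$p_g=\frac{\Delta_g}{\sqrt{\tau^2+\Delta_g^2}},\qquad\mu=\frac1m\sum_g\sqrt{1-p_g^2}.$$

Since $cf$ is $\nu$-Lipschitz in each argument, optimality gives

$$\mu\ge0.99-\nu,\qquad\mu\le0.99+\nu\ \text{ if }\tau>\sigma,\tag{10}$$

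$$\langle p,\Psi(z'-z)\rangle\le\nu\|z'-z\|\quad\text{for all }z'\in\mathcal Z.\tag{11}$$

Call $(y,z,\tau)$ *admissible* if $z\in\mathcal Z$, $\tau\ge\sigma$, and $|\Delta_g|\le\tau$ for at least $93\%$ of the coordinates. Every maximizer is admissible, by (10) and $0.02/(1-2^{-1/2})<0.07$.

Consider two admissible triples with $\|y-y'\|_\infty\le\sigma$. At least $86\%$ of the coordinates of $\Psi(z-z')$ have magnitude at most $3\max\{\tau,\tau'\}$. By (8),

$$\|z-z'\|\le6\max\{\tau,\tau'\}.\tag{12}$$

For $\bar y\in\mathbb R^m$, let $\mathcal Y(\bar y)=\{y:\|y-\bar y\|_\infty\le\nu\sigma/2\}$. Among admissible triples with $y\in\mathcal Y(\bar y)$, fix one with the least $\tau$, which exists by compactness. Denote its latent point by $z(\bar y)$. This point does not depend on the keys.

**Step 4: The Game and Its Hidden Keys.** Assign $n$ agents with actions $\pm e_g$ to each of the $m$ coordinates. Use (4) with $F(u)=mnF_0(u/n)$ and $\Lambda=1$. Wherever $F$ is differentiable, $\partial_gF=-p_g$ for any maximizer.

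Fix a query and let $\bar y=u/n$. Then $U/n\in\mathcal Y(\bar y)$, because $\rho/n=\sigma/L$. Hoeffding's inequality gives

$$\Pr\big(x_v(z(\bar y))>0.05\big)\le e^{-\ell/800}.\tag{13}$$

Suppose these scores are at most $0.05$ for all $v\ge t$. Consider any admissible triple with $y\in\mathcal Y(\bar y)$. By (9) and (12), each node $v\ge t$ occurring in $f(\cdot,\tau)$ has $x_v(z)\le0.05+6/200<0.1$. Thus $f(z,\tau)$ is unchanged when the scores above $t$ are set to zero.

The modified function is also $4000$-Lipschitz in $\tau$, so its maximizers are admissible too. The two maxima therefore agree throughout $\mathcal Y(\bar y)$. This proves (H1).

**Step 5: Nearby Gradients Cannot Cancel.** Suppose $x_{T-1}(z(\bar y))\le0.05$. Let $\bar p$ be any average of vectors $p$ arising from maximizers over $\mathcal Y(\bar y)$. We claim that

$$\|\bar p\|_1\ge\|\bar p\|_2^2\ge c^2\eta^2/36.\tag{14}$$

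The first inequality holds because $|\bar p_g|\le1$. For the second, there are two cases.

*Case 1: some maximizer has $\tau>\sigma$.* For this maximizer, (10) gives $\|p\|_2^2\ge1-\mu\ge0.01-\nu$.

Now take any two maximizers, labeled so that $\tau\ge\tau'$. Nonzero vectors $X,X'$ with unit directions $\hat X,\hat X'$ satisfy

$$(X-X')^\top(\hat X-\hat X')=\tfrac12(\|X\|+\|X'\|)\|\hat X-\hat X'\|^2.$$

Apply this identity to $(\tau,\Delta_g)$ and $(\tau',\Delta_g')$, and average over $g$. Equations (10)–(12) give

$$\begin{aligned}\frac\tau2\|p-p'\|_2^2&\le(\tau-\tau')(\mu-\mu')+\langle y-y',p-p'\rangle\\&\quad+\langle p,\Psi(z'-z)\rangle+\langle p',\Psi(z-z')\rangle\\&\le2\nu\tau+2\nu\tau+12\nu\tau.\end{aligned}$$

Hence $\|\bar p\|_2\ge\sqrt{0.01-\nu}-\sqrt{32\nu}>0.08$, which proves (14) in this case.

*Case 2: every maximizer has $\tau=\sigma$.* Here $f(\cdot,\sigma)=f_0$. By (12), all maximizers lie within $6\sigma$ of $z^\circ=z(\bar y)$.

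Write $b_v=b_v(x(z^\circ))$. We have $b_T=0$, because $c_-(x_{T-1}(z^\circ))=0$. If $b_v>0$ for another node, then $\sin\theta(x_v)>0$ or $c_+(x_v)>0$, and so $x_v(z^\circ)\le0.3$.

Define a direction $\chi$ by

$$\chi_B=b_v(\kappa_v-z^\circ_B/H_j)$$

if $B$ has a node with $b_v>0$, and by $\chi_B=0$ otherwise. Lemma B.1(c) gives $\|\chi\|\le3$. Also $\kappa_v^\top\chi_B\ge0.7b_v$.

Within distance $7\sigma$ of $z^\circ$, each score changes by at most $7\eta/L^3$. Each function $b_v(x)$ is a sum of two products of at most $L$ factors, all $[0,1]$-valued and $10\pi$-Lipschitz. It therefore changes by at most $\delta=\mathcal O(\eta/L^2)$.

At a point of this neighborhood, each block has at most one active node. If that node is not the one used in $\chi_B$, its value of $b$ is at most $\delta$. Lemma B.1(d) gives, almost everywhere in the neighborhood within $\mathcal Z$,

$$\nabla f_0^\top\chi\ge\sum_v\big[0.7\eta b_v(b_v-\delta)-200\delta b_v\big]\ge0.7\eta-\mathcal O(\delta\sqrt L)\ge\eta/2.$$

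By continuity, $f_0$ increases at this rate along every segment in direction $\chi$ in this convex set.

The direction is feasible at each maximizer $z$. Indeed, if $\|z_B\|=H_j$ and $\chi_B\ne0$, then $\chi_B^\top z_B/H_j\le b_v(0.3-1+o(1))<0$. Optimality now forces $\langle p,\Psi\chi\rangle\le-c\eta/2$. The same inequality holds for $\bar p$. Since $\|\Psi\chi\|_2\le3$, we obtain $\|\bar p\|_2\ge c\eta/6$, which proves (14).

**Step 6: The Average Gap.** Fix a product policy and put $\bar y=\mathbb Eu/n$. By (13), the hypothesis of Step 5 holds except with negligible probability over key $T-1$.

By Hoeffding's inequality for the actions, $y=U/n$ lies in $\mathcal Y(\bar y)$ except with probability at most $2me^{-\nu^2L^2/32}$. This is negligible, so (14) gives

$$\|\mathbb Ep\|_1\ge(c^2/36-o(1))\eta^2.$$

Next, $\langle\Delta,p\rangle\ge0$, and (11) with $z'=0$ gives $\langle\Psi z,p\rangle\ge-\nu\|z\|\ge-2\nu H_k$. Hence $\langle u/n,p\rangle\ge-2\nu H_k-\rho/n$. Summing Lemma B.2 over the $mn$ assigned agents,

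$$\frac2{mn}\sum_i\mathrm{Gap}_i\ge\|\mathbb Ep\|_1-2\nu H_k-\frac\rho n-\frac2\rho\ge\Big(\frac{c^2}{36}-o(1)\Big)\eta^2.$$

Since $mn=(1-o(1))N$, we conclude that $\mathrm{Gap}_{\rm avg}>c^2\eta^2/100=\epsilon$. This proves (H2).

Lemma B.3 and (3) give $R_{\rm avg}=\tilde\Omega(N^{1/2-4\eta})$, where $\eta=\mathcal O(\sqrt\epsilon)$. Together with Appendix C, this proves Theorem 3.2. □
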